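# MASS POINT ESTIMATORS OF INTERVAL-CENSORED MIXED PROPORTIONAL HAZARD MODELS WITH BOUNDED COVARIATES: A SHARP PENALTY THRESHOLD FOR CONSISTENCY

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the probability limit of the Heckman–Singer estimator of the interval-censored mixed proportional hazard model when the baseline hazard is unrestricted and the number of mass points is chosen by an information criterion. The covariates are bounded and time-invariant, their index varies over intervals and satisfies a rank condition, and the Euclidean parameter space is compact with the true value in its interior. The heterogeneity distribution only needs a finite positive mean. There is a sharp threshold at one half of Akaike's penalty. Above it, every penalty of smaller order than the sample size gives a consistent estimator. This covers the Akaike, Hannan–Quinn and Schwarz criteria. Below it, and in particular for the nonparametric maximum likelihood estimator, the estimator converges to the largest multiple of the true parameter vector in the parameter space.

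## 1 INTRODUCTION

Let a duration $T$ follow the mixed proportional hazard (MPH) model of Lancaster (1979), and let it be observed only through its position relative to given points $b_1<\dots<b_M$. Then the data are governed by the probabilities

$$P[T>b_m|X]=\int \exp\left(-v\,e^{\alpha_m+\beta'X}\right)dG(v),\qquad m=1,\dots,M, \tag{1}$$

where $e^{\alpha_m}$ is the integrated baseline hazard and $G$ is the distribution of the unobserved heterogeneity. A standard estimator of this interval-censored MPH (ICMPH) model leaves the $\alpha_m$'s free, as in Meyer (1990), and gives $G$ finitely many mass points, as in Heckman and Singer (1984). In a sample of size $N$, the number of mass points is chosen to minimize

$$-2\ln(\text{likelihood})+\varphi_N\times(\text{number of parameters}).$$

The choice $\varphi_N=0$ gives the nonparametric maximum likelihood estimator (NPMLE). The criteria of Akaike (1974), Hannan and Quinn (1979) and Schwarz (1978) have $\varphi_N=2$, $2\ln\ln N$ and $\ln N$, respectively.

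The consistency results for the ICMPH model in Meyer (1995) and Bierens (2008) require the support of $\beta'X$ to be the real line. Bierens works with a compact space of distribution functions on which a normalization is imposed, and he stresses that covariates are usually bounded. Brinch (2011) shows that unbounded support is not needed for identification. The simulation evidence on mass point estimators is mixed. For a related discrete-time model, Baker and Melino (2000) find large systematic biases in the NPMLE, which are greatly reduced by penalizing mass points. Mroz and Zayats (2008) and Nicoletti and Rondinelli (2010) interpret such biases as a rescaling of the coefficients. Gaure, Røed and Zhang (2007) find the NPMLE reliable in richer designs.

This paper derives the limit of the estimator for bounded covariates. Let $\theta_0$ be the true value of $(\alpha_2,\dots,\alpha_M,\beta')'$, with $\alpha_1=0$, and let it be interior to a compact parameter space $\Theta$. Assume that the true $G$ has a finite positive mean, and that the index in (1) satisfies the support and rank conditions of Assumption 2 below. The main result, Theorem 4, is as follows.

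* If $\liminf\varphi_N>1$ and $\varphi_N/N\to0$, the estimators of $\theta_0$ and $G$ are consistent.
* If $\limsup\varphi_N<1$, the estimator of $\theta_0$ converges to $\bar c\,\theta_0$, where $\bar c=\max\{c:c\theta_0\in\Theta\}>1$.

Thus the NPMLE is inconsistent, even if there is no heterogeneity at all, whereas Akaike's criterion is consistent, even if the true $G$ is continuous. No bound on the number, location or moments of the mass points is imposed.

The mechanism is the following. Each multiple $c\theta_0$ with $c>1$ reproduces the probabilities (1) when combined with a suitable distribution with infinite mean (Hougaard, 1986; Ridder, 1990). The finite mean condition of Elbers and Ridder (1982) excludes these alternatives, but it does not exclude their approximations by mass points. It will be shown that such an approximation needs $\kappa(c)\ln N$ mass points to fit the data, where $\kappa$ is an explicit, strictly increasing function. These points also raise the log-likelihood by $\kappa(c)\ln N$. For a constant penalty $\varphi$, the penalized log-likelihood ratio at $c\theta_0$ is therefore

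$$(1-\varphi)\,\kappa(c)\ln N+o_p(\ln N).$$

The sign of $1-\varphi$ decides which end of the ray is selected, and the finite mean condition places the true parameter at the lower end.

Several ingredients have precedents. Leroux (1992) and Keribin (2000) study penalized likelihood in mixture models without a scale indeterminacy of this kind. Polyanskiy and Wu (2020) obtain bounds of order $\ln N$ on the number of mass points of NPMLEs, and Zhang and Volgushev (2026) study the divergence of mixture likelihood ratios. Geometric rates of approximation by exponential sums are classical; see Braess and Hackbusch (2005) and Koyama (2023). One half of Akaike's penalty is the minimal penalty of Birgé and Massart (2007) in Gaussian model selection, below which the selected dimension and the risk explode. In the present problem the fitted probabilities converge at a nearly parametric rate on both sides of the threshold, and it is the limit of the structural parameter that changes.

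The paper is organized as follows. Section 2 defines the model and the estimator, and Section 3 describes the observationally equivalent parameters. Section 4 contains the approximation theory. Section 5 derives the leading term of the likelihood ratio, and Section 6 proves the threshold. Section 7 concludes. The more technical proofs are collected in the Appendix.

## 2 THE MODEL AND THE ESTIMATOR

### 2.1 The ICMPH Model

Let $\mathcal G$ be the set of probability distributions on $[0,\infty)$, and write

$$S_G(t)=\int\exp(-ve^t)\,dG(v),\qquad t\in\mathbb R .$$

The first two derivatives of $S_G$ are bounded by one in absolute value. Because $G$ absorbs an intercept, we set $\alpha_1=0$. With $X\in\mathbb R^k$ and $p=M-1+k$, the parameter $\theta=(\alpha_2,\dots,\alpha_M,\beta')'$ lies in the cone

$$\mathcal C=\{\theta\in\mathbb R^p:0\le\alpha_2\le\dots\le\alpha_M\}.$$

Let $b_0=0$. Put $Y=m$ if $b_{m-1}<T\le b_m$, and $Y=M+1$ if $T>b_M$. By (1), the conditional probability of $Y=y$ given $X=x$ is

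$$P(y|x,\theta,G)=S_G(\alpha_{y-1}+\beta'x)-S_G(\alpha_y+\beta'x), \tag{2}$$

where the first term is read as 1 for $y=1$ and the second as 0 for $y=M+1$.

**Assumption 1.** The pairs $(X_j,Y_j)$, $j=1,\dots,N$, are i.i.d. and satisfy (2) with parameters $(\theta_0,G_0)$. The support of $X$ is bounded, $\theta_0$ is an interior point of $\mathcal C$, and $0<\int v\,dG_0(v)<\infty$.

Write $S_0=S_{G_0}$. Since $S_0'<0$, the true probabilities (2) are bounded away from zero on the support of $X$.

Define $w(m,x)\in\mathbb R^p$ by the identity $\theta'w(m,x)=\alpha_m+\beta'x$. Let $W=w(I,X)$, where $I$ is uniform on $\{1,\dots,M\}$ and independent of $X$. The true index is $\tau=\theta_0'W$. Denote its distribution by $\mu$ and its support by $\Xi$.

**Assumption 2.** (a) $\Xi$ is a finite union of nondegenerate compact intervals, and every Borel subset of $\Xi$ with positive Lebesgue measure has positive $\mu$-measure. (b) The matrix $\Sigma_0=E[\mathrm{Var}(W|\tau)]$ has rank $p-1$.

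Part (b) is Assumption 1(b) of Bierens (2008), applied to the covariates together with the interval dummies. Since $\Sigma_0\theta_0=0$, it says that the null space of $\Sigma_0$ is spanned by $\theta_0$.

For example, let $X$ have a density that is positive on a compact convex set with nonempty interior and zero elsewhere. Let $\beta_0\ne0$, and let each gap $\alpha_{0,m}-\alpha_{0,m-1}$ be shorter than the range of $\beta_0'X$. Then (a) holds with $\Xi$ an interval. If $\theta'W$ is a function of $\tau$, then $\beta=c\beta_0$ for some $c$, and the overlap of consecutive index ranges forces $\alpha_m=c\alpha_{0,m}$. Hence (b) holds as well.

### 2.2 Mass Point Estimators

**Assumption 3.** $\Theta$ is a compact subset of $\mathcal C$ that has $\theta_0$ as an interior point.

Let $q(G)\le\infty$ be the number of support points of $G$, and let

$$\ell_N(\theta,G)=\sum_{j=1}^N\ln\frac{P(Y_j|X_j,\theta,G)}{P(Y_j|X_j,\theta_0,G_0)}$$

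be the log-likelihood ratio. A model with $q$ mass points has $p+2q-1$ parameters. Minimizing the information criterion with a nonrandom penalty $\varphi_N\ge0$ is therefore the same as maximizing

$$Q_N(\theta,G)=\ell_N(\theta,G)-\varphi_N\,q(G)$$

over $\theta\in\Theta$ and all finitely supported $G\in\mathcal G$. The supremum need not be attained, so $(\widehat\theta,\widehat G)$ will denote any pair for which $Q_N$ is within 1 of it.

Assumptions 1–3 are maintained unless stated otherwise. The letter $C$ denotes positive constants that may change from line to line. The sup norm on $\Xi$ is $\|\cdot\|_\Xi$, and the norm of $L^2(\mu)$ is $\|\cdot\|_\mu$. Probabilities of possibly nonmeasurable exceptional events are outer probabilities.

## 3 OBSERVATIONALLY EQUIVALENT PARAMETERS

At $\theta=c\theta_0$, the survival probabilities available to the model are, as functions of the true index,

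$$\mathcal S_c=\{t\mapsto S_G(ct):G\in\mathcal G\},\qquad c>0 .$$

For $c>1$, let $U_c$ be positive stable with $E[e^{-\lambda U_c}]=\exp(-\lambda^{1/c})$. Let $G^{(c)}$ be the distribution of $V^cU_c$, where $V\sim G$ is independent of $U_c$. Conditioning on $V$ gives

$$S_{G^{(c)}}(ct)=S_G(t). \tag{3}$$

Parts (a) and (b) of the next lemma are versions of the arguments of Elbers and Ridder (1982) and Ridder (1990).

**LEMMA 1.** *(a) If $0<c<c'$ then $\mathcal S_c\subset\mathcal S_{c'}$.*

*(b) If $S_G(ct)=S_0(t)$ on $\Xi$ for some $c\in\mathbb R$ and some measure $G$ on $[0,\infty)$ with mass at most one, then $c\ge1$. If $c=1$, then $G=G_0$.*

*(c) For each compact $\mathcal K\subset(1,\infty)$ there is an $a>0$ such that $dG_0^{(c)}(v)\ge av^{-2}dv$ on $[1,\infty)$ for all $c\in\mathcal K$.*

*Proof:* Appendix.

By (3), in every sample and for every $\theta$, the profile likelihood $\sup_G\ell_N(c\theta,G)$ is nondecreasing in $c>0$. Restricting $G$ to have a finite mean, or finite support, does not change this supremum, because such distributions are weakly dense in $\mathcal G$. Only the penalty can pull the estimator back towards $c=1$.

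## 4 APPROXIMATION BY FINITELY MANY MASS POINTS

### 4.1 The Constant $\kappa(c)$

Let $\rho_0(c)=1$ and

$$\rho_d(c)=\min_{t_1,\dots,t_d\in\Xi}\ \max_{t\in\Xi}\ \prod_{i=1}^d\left|\tanh\frac{c(t-t_i)}2\right| .$$

In the variable $z=e^{ct}$, the elements of $\mathcal S_c$ are Laplace transforms, and the product is the modulus of the Blaschke product $\prod_i(z-z_i)/(z+z_i)$ of the right half-plane. Since $\rho_{d+d'}\le\rho_d\rho_{d'}$, the subadditivity lemma shows that

$$\gamma(c)=-\lim_{d\to\infty}d^{-1}\ln\rho_d(c)\quad\text{exists, and}\quad\rho_d(c)\ge e^{-\gamma(c)d}. \tag{4}$$

We have $\gamma(c)>0$ because $\rho_1(c)<1$. Let $|\Xi|$ be the Lebesgue measure of $\Xi$. Averaging the logarithm of the product over $\Xi$, and using $\int_{\mathbb R}\ln|\tanh(ct/2)|\,dt=-\pi^2/(2c)$, gives $\gamma(c)\le\pi^2/(2c|\Xi|)$. Moreover, for $c<c'$ there is an $r>1$ such that

$$r\tanh(cx)\le\tanh(c'x)\le(c'/c)\tanh(cx),\qquad 0\le x\le\operatorname{diam}\Xi ,$$

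so that $\ln r\le\gamma(c)-\gamma(c')\le\ln(c'/c)$. Consequently,

$$\kappa(c)=\frac1{4\gamma(c)}$$

is positive, finite, continuous and strictly increasing.

If $\Xi$ is an interval, the solution of Zolotarev's problem (see Beckermann and Townsend, 2017) gives

$$\kappa(c)=\frac{K\left(\sqrt{1-e^{-2c|\Xi|}}\right)}{4\pi K\left(e^{-c|\Xi|}\right)},$$

where $K$ is the complete elliptic integral of the first kind as a function of its modulus. For large $c|\Xi|$ this is close to $(c|\Xi|+\ln4)/(2\pi^2)$. For instance, $|\Xi|=6$ and $N=10^4$ give $\kappa(1)\ln N\approx3.4$. The formula is not used in the proofs.

### 4.2 The Number of Mass Points Needed

The upper bound is a standard consequence of generalized Gaussian quadrature.

**LEMMA 2.** *For all $c>0$, $q\ge1$ and $f\in\mathcal S_c$ there is a $G\in\mathcal G$ with $q(G)\le q+1$ and $\|S_G(c\,\cdot)-f\|_\Xi\le3\rho_{2q}(c)$.*

*Proof:* Appendix.

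By (4), for fixed $c>0$ and $\delta>0$ there is thus an $\eta>0$ such that, for all large $n$, every $f\in\mathcal S_c$ has an approximant with

$$q(G)\le(\kappa(c)+\delta)n,\qquad\|S_G(c\,\cdot)-f\|_\Xi\le e^{-(1/2+\eta)n}. \tag{5}$$

For $c>1$, the heavy tail in Lemma 1(c) allows $S_0$ to be perturbed in many directions without leaving $\mathcal S_c$.

**LEMMA 3.** *Let $\mathcal K\subset(1,\infty)$ be compact and let $\eta>0$. There is an $a>0$ with the following property. For all $c\in\mathcal K$ and $d\ge1$ there are distinct points $t_1,\dots,t_d\in\Xi$ and functions $h_1,\dots,h_d$, with $h_i(t_i)=1$ and $h_i(t_j)=0$ for $j\ne i$, such that*

$$S_0+\sum_{i=1}^dy_ih_i\in\mathcal S_c\quad\text{whenever}\quad\max_i|y_i|\le ae^{-(\gamma(c)+\eta)d}. \tag{6}$$

*Proof:* Appendix.

Now let $G$ have $q$ mass points, and let $f=S_G(c\,\cdot)$. Apply Lemma 3 with $d=2q+1$, and put $z_i=e^{ct_i}$. There is a nonzero vector $(\lambda_i)$ such that $R(v)=\sum_i\lambda_ie^{-vz_i}$ has a double zero at each mass point of $G$, because this imposes $2q$ linear conditions. A nontrivial sum of $2q+1$ exponentials has at most $2q$ real zeros, counting multiplicities. Hence $R$ does not change sign, and we may take $R\ge0$.

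For every $\widetilde f=S_{\widetilde G}(c\,\cdot)\in\mathcal S_c$ we then have $\sum_i\lambda_i\widetilde f(t_i)=\int R\,d\widetilde G\ge0$, with equality for $\widetilde f=f$. Thus $(f(t_i))_{i\le d}$ is a boundary point of the set of vectors attainable in $\mathcal S_c$. By (6), this set contains a cube centered at $(S_0(t_i))_{i\le d}$, and a boundary point cannot lie in the interior of that cube. Therefore:

**THEOREM 1.** *Under Assumptions 1 and 2(a), for each compact $\mathcal K\subset(1,\infty)$ and each $\eta>0$ there is an $a>0$ such that*

$$\|S_G(c\,\cdot)-S_0\|_\Xi\ge ae^{-2(\gamma(c)+\eta)q(G)}$$

*for all $c\in\mathcal K$ and all finitely supported $G$. In particular, as $n\to\infty$ and uniformly in $c\in\mathcal K$,*

$$\|S_G(c\,\cdot)-S_0\|_\Xi\le e^{-(1/2-o(1))n}\quad\text{implies}\quad q(G)\ge(\kappa(c)-o(1))n. \tag{7}$$

### 4.3 Local Dimension

A distribution with $q$ mass points has about $2q$ parameters. This count does not by itself bound the likelihood gain, since the parametrization is nonlinear and nearly singular and $q$ grows with $N$. The next lemma shows that the count is nevertheless correct to first order. Near a function with $q$ mass points, the whole class $\mathcal S_c$ lies close to a linear space of dimension about $2q$.

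**LEMMA 4.** *Let $\mathcal K\subset(0,\infty)$ be compact and let $\delta>0$. There is an $\eta>0$ such that the following holds for all sufficiently small $\varepsilon>0$, with $n=\ln(1/\varepsilon)$. Let $c\in\mathcal K$ and $f_*=S_{G_*}(c\,\cdot)$, where $q(G_*)=q\le n^2$. Then there is a linear space $\mathcal U$ of bounded Borel functions on $\Xi$, with $\dim\mathcal U\le2q+\delta n$, such that*

$$\inf_{u\in\mathcal U}\|f-f_*-u\|_\Xi\le\varepsilon^{1+\eta}\quad\text{for all }f\in\mathcal S_c\text{ with }\|f-f_*\|_\Xi\le\varepsilon .$$

*Proof:* Appendix.

No separation of the mass points and no lower bound on their probabilities is required.

## 5 THE LIKELIHOOD RATIO

### 5.1 Reduction to the Ray

The likelihood controls mean square errors, whereas Section 4 uses the sup norm. The two are related as follows.

**LEMMA 5.** *Fix $\eta\in(0,1)$ and $c_1\ge1$.*

*(a) There is a $C$ such that $\|P\|_\Xi\le Ce^{\eta n}\|P\|_\mu$ for all $n$ and all polynomials $P$ of degree at most $n$.*

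*(b) There is a $C$ such that the following holds for all $h=f-S_0$ with $f\in\mathcal S_{c_1}$. For each $n$ there is a polynomial $P$ of degree at most $n$ with $\|h-P\|_\Xi\le Ce^{-n/C}$. Moreover, $\|h\|_\Xi\le C\|h\|_\mu^{1-\eta}$ and $\|h'\|_\Xi\le C\|h\|_\Xi^{1/2}$.*

*Proof:* Appendix.

For a function $D$ on the support of $W$, let $\|D\|^2=E[D(W)^2]$ and let $\|D\|_\infty$ be its sup norm. The error in the survival probabilities is

$$D_{\theta,G}(w)=S_G(\theta'w)-S_0(\theta_0'w).$$

Decompose $\theta=c(\theta)\theta_0+\zeta(\theta)$ with $\zeta(\theta)$ orthogonal to $\theta_0$, and let $h_{\theta,G}(t)=S_G(c(\theta)t)-S_0(t)$.

**LEMMA 6.** *Write $D,c,\zeta,h$ for these quantities. As $\|D\|\to0$, uniformly in $\theta\in\Theta$ and $G\in\mathcal G$:*

*(a) $|\zeta|=O(\|D\|)$ and $1-o(1)\le c\le\bar c+o(1)$, where $\bar c=\max\{c:c\theta_0\in\Theta\}$;*

*(b) $\|h\|_\Xi+\|D\|_\infty\le\|D\|^{1-o(1)}$;*

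*(c) $D(w)=h(t)+S_0'(t)\,\zeta'w/c+O(\|D\|^{4/3})$ uniformly in $w$, where $t=\theta_0'w$.*

*Proof:* Appendix.

### 5.2 Quadratic Approximation

For a function $D$ of $w$, put $D_m(x)=D(w(m,x))$ and $D_0=D_{M+1}=0$, and define

$$AD(x,y)=\frac{D_{y-1}(x)-D_y(x)}{P(y|x,\theta_0,G_0)} .$$

The map $A$ is linear, $E[AD(X,Y)]=0$, and $|AD|\le C\|D\|_\infty$. The norm $\|D\|_*=(E[AD(X,Y)^2])^{1/2}$ is equivalent to $\|D\|$. Furthermore,

$$\ell_N(\theta,G)=\sum_j\ln\left(1+AD_{\theta,G}(X_j,Y_j)\right).$$

Let

$$\Psi_N(D)=\sum_jAD(X_j,Y_j)-\tfrac N2\|D\|_*^2,$$

$$\mathcal B_N=\left\{(\theta,G)\in\Theta\times\mathcal G:\|D_{\theta,G}\|\le(\ln N)^2/\sqrt N\right\}.$$

Pairs $(\theta,G)$ will be identified with their functions $D_{\theta,G}$ where convenient.

**LEMMA 7.** *(a) There is a $C$ such that, with probability tending to one,*

$$\ell_N(\theta,G)\le C(\ln N)^2-N\|D_{\theta,G}\|^2/C\quad\text{for all }(\theta,G)\in\Theta\times\mathcal G .$$

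*(b) Uniformly on $\mathcal B_N$, $\ell_N(\theta,G)=\Psi_N(D_{\theta,G})+o_p(1)$.*

*(c) Fix $\eta>0$. Then $\Psi_N(D)-\Psi_N(\widetilde D)=o_p(1)$ uniformly over $D,\widetilde D\in\mathcal B_N$ with $\|D-\widetilde D\|_\infty\le N^{-1/2-\eta}$. If $\mathcal B_N'\subset\mathcal B_N$ and $\mathcal V_N$ are nonrandom sets, and each element of $\mathcal B_N'$ is within sup distance $N^{-1/2-\eta}$ of $\mathcal V_N$, then $\sup_{\mathcal B_N'}\Psi_N\le\sup_{\mathcal V_N}\Psi_N+o_p(1)$.*

*(d) Let $\mathcal V_N$ be nonrandom linear spaces of dimension $d_N=O(\ln N)$ on which $\|D\|_\infty\le N^{o(1)}\|D\|$ uniformly. Then the maximizer $\widehat D$ of $\Psi_N$ on $\mathcal V_N$ satisfies*

$$\Psi_N(\widehat D)=\tfrac N2\|\widehat D\|_*^2=d_N/2+o_p(\ln N).$$

*Proof:* Appendix.

### 5.3 The Gain per Mass Point

To first order, a mass point adds at most one unit of log-likelihood.

**THEOREM 2.** *Under Assumptions 1–3, uniformly in $\theta\in\Theta$ and $G\in\mathcal G$,*

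$$\ell_N(\theta,G)\le\min\left\{q(G),\ \kappa\left(\max(c(\theta),1)\right)\ln N\right\}+o_p(\ln N).$$

*Proof:* By Lemma 7(a), with probability tending to one $\ell_N<0$ outside $\mathcal B_N$. By Lemma 6, there is a nonrandom sequence $\varepsilon_N=N^{-1/2+o(1)}$, with $\varepsilon_N\ge N^{-1/2}$, such that for large $N$ all pairs in $\mathcal B_N$ satisfy

$$c(\theta)\in\mathcal K=[1/2,\bar c+1],\qquad\|h_{\theta,G}\|_\Xi\le\varepsilon_N .$$

*Step 1.* Suppose that $c_N\in\mathcal K$, $q_N=O(\ln N)$ and $G_N$ are nonrandom, with

$$q(G_N)\le q_N,\qquad\|S_{G_N}(c_N\,\cdot)-S_0\|_\Xi\le2\varepsilon_N. \tag{8}$$

Let $\mathcal B_N'$ consist of the pairs in $\mathcal B_N$ with $c(\theta)\le c_N$. We show that

$$\sup\nolimits_{\mathcal B_N'}\ell_N\le q_N+o_p(\ln N). \tag{9}$$

Fix $\delta>0$. For a pair in $\mathcal B_N'$, the function $S_0+h_{\theta,G}$ belongs to $\mathcal S_{c_N}$ by Lemma 1(a), and it is within $3\varepsilon_N$ of $f_*=S_{G_N}(c_N\,\cdot)$. Apply Lemma 4 with $\varepsilon=3\varepsilon_N$, and adjoin $f_*-S_0$ to the resulting space. For large $N$ this gives a space $\mathcal U_N$ of dimension at most $2q_N+\delta\ln N+1$ such that each of these functions $h=h_{\theta,G}$ satisfies $\|h-u\|_\Xi\le N^{-1/2-2\eta}$ for some $u\in\mathcal U_N$. Here $\eta\in(0,1/12)$ is fixed.

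By Lemma 5(b), each $h$ is within $1/N$ of a polynomial $P$ of degree at most $C\ln N$. Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ on the polynomials of at most this degree. Then

$$\|P-\Pi u\|_\mu\le\|P-u\|_\mu\le2N^{-1/2-2\eta},$$

and Lemma 5(a) yields $\|h-\Pi u\|_\Xi\le N^{-1/2-2\eta+o(1)}$. By Lemma 6(c), each element of $\mathcal B_N'$ is therefore within sup distance $N^{-1/2-\eta}$ of the space

$$\mathcal V_N=\left\{w\mapsto g(\theta_0'w)+S_0'(\theta_0'w)\,\zeta'w:\ g\in\Pi\,\mathcal U_N,\ \zeta\perp\theta_0\right\}.$$

For an element $D$ of $\mathcal V_N$, Assumption 2(b) gives

$$\|D\|^2\ge E\left[S_0'(\tau)^2\,\mathrm{Var}(\zeta'W|\tau)\right]\ge|\zeta|^2/C .$$

Hence also $\|g\|_\mu\le C\|D\|$, and $\|D\|_\infty\le N^{o(1)}\|D\|$ by Lemma 5(a). Since $\dim\mathcal V_N\le2q_N+\delta\ln N+p$, parts (b)–(d) of Lemma 7 bound the left side of (9) by $q_N+(\delta/2)\ln N+o_p(\ln N)$. As $\delta$ is arbitrary, (9) follows.

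*Step 2.* Fix $c\in[1,\bar c+1]$ and $\delta>0$. Since $S_0\in\mathcal S_c$, (5) shows that (8) holds with $c_N=c$ and $q_N=(\kappa(c)+\delta)\ln N$. Applying (9) on a fine finite grid of values of $c$, and using the continuity of $\kappa$, proves the bound by the second term of the minimum.

*Step 3.* Fix $\delta>0$ and an integer $j\ge1$, and let $q_N=j\delta\ln N$. Let $c_N$ be the supremum of $c(\theta)$ over the pairs in $\mathcal B_N$ with $q(G)\le q_N$. If there are no such pairs, there is nothing to bound. The number $c_N$ is nonrandom. Condition (8) holds for some $G_N$, because $S_G(ct)$ is Lipschitz in $c$, uniformly in $G$ and $t\in\Xi$. By (9), $\ell_N\le j\delta\ln N+o_p(\ln N)$ uniformly over these pairs.

Only the finitely many $j\le1+\kappa(\bar c+1)/\delta$ are needed, since for larger $q(G)$ the minimum equals its second term. Taking the smallest $j$ with $q(G)\le j\delta\ln N$ gives $\ell_N\le q(G)+\delta\ln N+o_p(\ln N)$, and $\delta$ is arbitrary. Q.E.D.

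### 5.4 The Criterion along the Ray

For $c>1$ the bound in Theorem 2 is attained.

**THEOREM 3.** *Let Assumptions 1–2 hold, let $c>1$, and let $\varphi_N\to\varphi\in[0,\infty)$. Then*

$$\operatorname*{plim}_{N\to\infty}\ \frac{\sup_GQ_N(c\theta_0,G)}{\ln N}=(1-\varphi)\kappa(c),$$

*where the supremum is over finitely supported $G$.*

*Proof:* Take a set $\Theta$ that satisfies Assumption 3 and contains $c\theta_0$. Fix $\delta\in(0,\kappa(c))$, and let $d$ be the integer part of $(2\kappa(c)-\delta)\ln N$. Since $2\kappa(c)\gamma(c)=1/2$, we can apply Lemma 3 with an $\eta\in(0,1/2)$ so small that the radius in (6) exceeds $r_N=N^{-1/2+\eta}$ for large $N$.

Let $\mathcal V_N$ be the span of $h_1,\dots,h_d$, regarded as functions of $\theta_0'w$. It has dimension $d$. The coefficients of $h\in\mathcal V_N$ are its values $h(t_i)$, so

$$h\in\mathcal V_N\ \text{ and }\ \|h\|_\Xi\le r_N\quad\text{imply}\quad S_0+h\in\mathcal S_c. \tag{10}$$

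Applying Lemma 5(b) to the elements with $\|h\|_\Xi=r_N$, and rescaling, shows that $\|h\|_\Xi\le N^{o(1)}\|h\|_\mu$ on $\mathcal V_N$.

By Lemma 7(d), the maximizer $\widehat h$ of $\Psi_N$ on $\mathcal V_N$ satisfies $\Psi_N(\widehat h)=d/2+o_p(\ln N)$ and $\|\widehat h\|_\mu^2=O_p(\ln N/N)$. With probability tending to one, $\|\widehat h\|_\Xi\le r_N$, and then $S_0+\widehat h\in\mathcal S_c$ by (10). By (5), this function is within $N^{-1/2-\eta'}$ of some $S_G(c\,\cdot)$ with $q(G)\le(\kappa(c)+\delta)\ln N$, where $\eta'>0$ is fixed. With probability tending to one, both functions correspond to elements of $\mathcal B_N$. Lemma 7(b)–(c) now gives

$$\ell_N(c\theta_0,G)=(\kappa(c)-\delta/2)\ln N+o_p(\ln N).$$

Since $\delta$ is arbitrary, $\sup_GQ_N(c\theta_0,G)\ge(1-\varphi)\kappa(c)\ln N-o_p(\ln N)$.

For the converse, let $G$ come within 1 of the supremum. By the lower bound just proved, $\ell_N(c\theta_0,G)\ge-C\ln N$ with probability tending to one. Lemmas 7(a) and 6(b), followed by (7), give $q(G)\ge(\kappa(c)-o(1))\ln N$. Theorem 2 gives $\ell_N(c\theta_0,G)\le\kappa(c)\ln N+o_p(\ln N)$. Together these prove the upper bound. Q.E.D.

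## 6 CONSISTENCY AND INCONSISTENCY OF MASS POINT ESTIMATORS

The main result can now be stated. Note that $\bar c>1$ by Assumption 3.

**THEOREM 4.** *Let Assumptions 1–3 hold.*

*(a) If $\liminf\varphi_N>1$ and $\varphi_N/N\to0$, then $\operatorname{plim}\widehat\theta=\theta_0$, and $\widehat G$ converges weakly to $G_0$ in probability. Moreover,*

$$q(\widehat G)\le(\kappa(1)+o_p(1))\ln(N/\varphi_N). \tag{11}$$

*(b) If $\limsup\varphi_N<1$, then $\operatorname{plim}\widehat\theta=\bar c\,\theta_0$.*

*(c) For every bounded sequence $\varphi_N$, both $\|D_{\widehat\theta,\widehat G}\|$ and $|\zeta(\widehat\theta)|$ are $O_p(\ln N/\sqrt N)$.*

*Proof:* By passing to subsequences, we may assume that $\varphi_N\to\varphi\in[0,\infty]$. Let $\widehat c,\widehat q,\widehat D,\widehat h,\widehat\ell,\widehat Q$ denote the values of $c,q,D,h,\ell_N,Q_N$ at the estimator.

Suppose first that $\varphi<\infty$. By Theorem 3,

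$$\widehat Q\ge(1-\varphi)\kappa(c)\ln N-o_p(\ln N)\quad\text{for each }c>1\text{ with }c\theta_0\in\Theta. \tag{12}$$

Since $\widehat\ell\ge\widehat Q$, part (c) follows from Lemmas 7(a) and 6(a).

*Part (b).* For $\varphi_N\le1$ and $q,x\ge0$ we have $\min(q,x)-\varphi_Nq\le(1-\varphi_N)x$. Hence Theorem 2 implies that, uniformly in $\theta\in\Theta$ and $G$,

$$Q_N(\theta,G)\le(1-\varphi)\,\kappa(\max(c(\theta),1))\ln N+o_p(\ln N). \tag{13}$$

Compare this with (12) for $c=\bar c$. Because $\kappa$ is strictly increasing, $\widehat c\ge\bar c-o_p(1)$. By part (c) and Lemma 6(a), also $\widehat c\le\bar c+o_p(1)$ and $\zeta(\widehat\theta)=o_p(1)$. This proves (b).

*Part (a).* Let $n=\ln(N/\varphi_N)$, so that $n\to\infty$. We first prove (11), together with

$$\|\widehat D\|\le Cne^{-n/2}\quad\text{with probability tending to one.} \tag{14}$$

If $1<\varphi<\infty$, then $n=\ln N+O(1)$, and (14) follows from (12) and Lemma 7(a). Theorem 2 gives $\widehat Q\le(1-\varphi_N)\widehat q+o_p(\ln N)$. Combining this with (12), and letting $c\downarrow1$, gives (11).

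If $\varphi=\infty$, fix $\delta\in(0,1)$. By (5) there is a nonrandom $G_N$ with $q(G_N)\le(\kappa(1)+\delta)n$ and $\|D_{\theta_0,G_N}\|_\infty\le e^{-n/2}$. The summands of $\ell_N(\theta_0,G_N)$ have mean and variance $O(e^{-n})$, so $\ell_N(\theta_0,G_N)=O_p(\varphi_N)$. Consequently,

$$\widehat\ell-\varphi_N\widehat q\ge-(\kappa(1)+\delta+o_p(1))\,\varphi_Nn. \tag{15}$$

Now $\ln N=n+\ln\varphi_N=o(\varphi_Nn)$, so Theorem 2 gives $\widehat\ell\le o_p(\varphi_Nn)$. Therefore (15) implies (11). Also $(\ln N)^2\le C\varphi_Nn^2$. Hence (15) and Lemma 7(a) give $N\|\widehat D\|^2\le C\varphi_Nn^2$ with probability tending to one, which is (14).

By (14) and Lemma 6, with probability tending to one,

$$\zeta(\widehat\theta)=o(1),\qquad1-o(1)\le\widehat c\le\bar c+1,\qquad\|\widehat h\|_\Xi\le e^{-(1/2-o(1))n}.$$

Fix $c_1\in(1,\bar c)$. If in addition $\widehat c\ge c_1$, then (7) gives $\widehat q\ge(\kappa(c_1)-o(1))n$. Since $\kappa(c_1)>\kappa(1)$, (11) shows that $P[\widehat c\ge c_1]\to0$. Thus $\operatorname{plim}\widehat\theta=\theta_0$.

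It follows that $\|S_{\widehat G}-S_0\|_\Xi=o_p(1)$. By Lemma 1(b), every vague limit point of a sequence $G_i\in\mathcal G$ with $\|S_{G_i}-S_0\|_\Xi\to0$ equals $G_0$. Every such sequence therefore converges weakly to $G_0$, which proves the assertion about $\widehat G$. Q.E.D.

Part (c) shows that the failure in (b) is not visible in the fitted probabilities or in the ratios of nonzero coefficients. What goes wrong is that the hazard ratios $e^{\beta'x}$ and the integrated baseline hazard are raised to the power $\bar c$. For example, a constant baseline hazard, $e^{\alpha_{0,m}}=b_m/b_1$, is estimated in the limit as a Weibull hazard with positive duration dependence, $e^{\alpha_m}=(b_m/b_1)^{\bar c}$.

Removing the bounds on $\theta$ does not help. Suppose that $\varphi_N\to\varphi<1$, and let $R>|\theta_0|$. The set $\{\theta\in\mathcal C:|\theta|\le R\}$ satisfies Assumption 3. By (13), the criterion is at most $(1-\varphi)\kappa(R/|\theta_0|)\ln N+o_p(\ln N)$ on this set. By Theorem 3, its supremum at $2R\theta_0/|\theta_0|$ is larger by a positive multiple of $\ln N$. Hence:

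**THEOREM 5.** *Let Assumptions 1–2 hold, let $\limsup\varphi_N<1$, and let the estimator be defined with $\mathcal C$ in place of $\Theta$. Then $|\widehat\theta|\to\infty$ in probability.*

Likelihood ratio inference based on the NPMLE fails as well. Under Assumptions 1–3, Theorems 2 and 3 give

$$\sup_{\theta\in\Theta,\,G\in\mathcal G}\ell_N(\theta,G)-\sup_{G\in\mathcal G}\ell_N(\theta_0,G)\ge(\kappa(\bar c)-\kappa(1)-o_p(1))\ln N .$$

A profile likelihood ratio test with any fixed critical value therefore rejects the true $\theta_0$ with probability tending to one.

## 7 CONCLUDING REMARKS

In the sieve approach of Bierens (2008), a normalization identifies the model, and the speed at which the sieve grows is irrelevant for consistency. For mass point estimators under Assumptions 1–3, the information criterion takes over the role of the normalization. Among the observationally equivalent multiples of $\theta_0$, the one with finite mean heterogeneity needs the fewest mass points. The criterion finds it if a mass point costs more than the one unit of log-likelihood that it gains by fitting noise. Akaike's criterion charges two units, and the NPMLE charges none.

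For a constant penalty, the differences in the criterion along the ray are only of order $\ln N$, so the limits in Theorem 4 may be approached slowly. No rate of convergence for the scale $c(\widehat\theta)$ has been proved here. Also left open are the critical case $\varphi_N\to1$, and consistency when $\Theta$ is not compact. Unbounded, time-varying and purely discrete covariates are outside the assumptions.

## APPENDIX: Proofs

**Proof of Lemma 1.** Part (a) follows from (3), applied with $c'/c$ in place of $c$.

In part (b), $c>0$ because $S_0$ is strictly decreasing and $S_G$ is nonincreasing. Both sides are analytic, so the equality holds on $\mathbb R$. Letting $t\to-\infty$ shows that $G$ has mass one. With $z=e^{ct}$,

$$\int\frac{1-e^{-vz}}z\,dG(v)=\frac{1-S_0(t)}z\le z^{1/c-1}\int v\,dG_0(v).$$

If $c<1$, letting $z\downarrow0$ gives $\int v\,dG=0$. Then $S_0\equiv1$, a contradiction. If $c=1$, then $G=G_0$ by the uniqueness of Laplace transforms.

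For part (c), put $s=1/c$. The density $g_s$ of $U_c$ is strictly positive on $(0,\infty)$ and satisfies

$$v^{1+s}g_s(v)=\frac1\pi\sum_{j\ge1}(-1)^{j+1}\frac{\Gamma(js+1)}{j!}\sin(\pi js)\,v^{-(j-1)s};$$

see Zolotarev (1986, Chapter 2). The series converges locally uniformly in $(s,v)\in(0,1)\times(0,\infty]$. Its sum is thus continuous on that set, and it is positive there, including at $v=\infty$. Choose a compact interval in $(0,\infty)$ that contains $V\sim G_0$ with positive probability. Given $V$ in this interval, the density of $V^cU_c$ is $V^{-c}g_s(vV^{-c})$. This is at least $v^{-1-s}/C\ge v^{-2}/C$, uniformly in $v\ge1$ and $c\in\mathcal K$.

**Proof of Lemma 2.** Let $f=S_F(c\,\cdot)$. At an arbitrarily small cost in $\|\cdot\|_\Xi$, we may assume that $F$ is supported on a compact interval. Since $\Xi$ has no isolated points, there are distinct $t_1,\dots,t_{2q}\in\Xi$ that come arbitrarily close to attaining $\rho_{2q}(c)$. Put $z_i=e^{ct_i}$.

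The functions $1,e^{-vz_1},\dots,e^{-vz_{2q}}$ form a Chebyshev system. For a Chebyshev system of $2q+1$ functions on a compact interval, every finite positive measure has the same integrals as a positive measure with at most $q+1$ support points (Karlin and Studden, 1966, Chapter II, Theorem 2.1 and Corollary 3.1). Let $G$ be such a measure for $F$. It has mass one.

The function $\int e^{-vz}d(F-G)(v)$ is analytic and bounded by 2 on $\operatorname{Re}z>0$, and it vanishes at each $z_i$. By the maximum principle, its modulus is at most $2\prod_i|(z-z_i)/(z+z_i)|$. The factor 3 in the lemma absorbs the two approximations.

**Proof of Lemma 3.** Choose $0<\underline z<1<\overline z$ such that $e^{ct}\in[\underline z,\overline z]$ for all $c\in\mathcal K$ and $t\in\Xi$. Let $t_1,\dots,t_d$ maximize $\prod_{i<j}|\tanh(c(t_i-t_j)/2)|$ over $\Xi^d$. Put $z_i=e^{ct_i}$ and

$$B_i(z)=\prod_{j\ne i}\frac{z-z_j}{z+z_j}.$$

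By the choice of the points, $t_i$ maximizes $|B_i(e^{ct})|$ over $\Xi$. Hence (4) gives $|B_i(z_i)|\ge\rho_{d-1}(c)\ge e^{-\gamma(c)d}$. With $\omega(z)=z/(1+z)^3$, define

$$R_i(z)=e^{z_i}\frac{\omega(z)B_i(z)}{\omega(z_i)B_i(z_i)},\qquad h_i(t)=e^{-z}R_i(z)\ \text{ at }z=e^{ct}.$$

These functions have the required values at the points $t_j$.

Choose $s\in(0,\underline z/2)$ so that $(\underline z+s)/(\underline z-s)\le e^{\eta/2}$. Then $|B_i|\le e^{\eta d/2}$ on the line $\operatorname{Re}z=-s$, and $\omega$ is integrable on this line. The real rational function $R_i$ is $O(|z|^{-2})$ at infinity and has all its poles to the left of the line. Laplace inversion along the line gives

$$R_i(z)=\int_0^\infty e^{-vz}u_i(v)\,dv\quad(\operatorname{Re}z>-s),\qquad|u_i(v)|\le Ce^{(\gamma(c)+\eta/2)d}e^{-sv},$$

where $u_i$ is real and $C$ does not depend on $c$, $d$ or $i$. Moreover, $\int u_i\,dv=R_i(0)=0$.

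Add to $G_0^{(c)}$ the signed measure on $[1,\infty)$ with density $\sum_iy_iu_i(v-1)$. The total mass remains one. Under the bound on the $y_i$'s in (6), this density is at most $Cade^{-\eta d/2}e^{-s(v-1)}$ in absolute value. By Lemma 1(c), the resulting measure is nonnegative if $a$ is small enough, uniformly in $c$ and $d$. Its Laplace transform at $e^{ct}$ is $S_0(t)+\sum_iy_ih_i(t)$.

**Proof of Lemma 4.** Regard all functions as functions of $z=e^{ct}$. This variable ranges over a compact set $Z\subset[\underline z,\overline z]$, where $0<\underline z<\overline z$ do not depend on $c\in\mathcal K$. All norms in this proof are sup norms on $Z$. Let $f=S_G(c\,\cdot)$ with $\|f-f_*\|\le\varepsilon$.

*Step 1: Removal of $2q$ dimensions.* Put $L=2n/\underline z$ and $s=\varepsilon^2$. Delete from $G$ and $G_*$ the mass on $(L,\infty)$. Move the remaining mass of $G$ down to the nearest multiple of $s$, and that of $G_*$ down to the nearest multiple of $2s$. This changes $f-f_*$ by at most $C\varepsilon^2$, and turns it into a polynomial

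$$h=\sum_{0\le j\le L/s}a_jx^j,\qquad x=e^{-sz},$$

with $\|h\|\le2\varepsilon$. The coefficients are nonnegative outside a set $\mathcal J$ of $q'\le q$ even integers, and $\mathcal J$ does not depend on $f$.

Let $\mathcal T$ be the span of the $2q'$ monomials $x^j,x^{j+1}$, $j\in\mathcal J$. Choose $2q'$ nodes in $Z$ that maximize the absolute determinant of the matrix of values of these monomials. The maximum is positive because $Z$ is infinite. By Cramer's rule, the cardinal interpolation functions are bounded by one on $Z$. The interpolant $h_1\in\mathcal T$ of $h$ at the nodes thus satisfies $\|h_1\|\le2q'\|h\|$, so that $\|h-h_1\|\le Cn^2\varepsilon$.

The negative coefficients of $h-h_1$ are confined to $q'$ pairs of adjacent positions. Its coefficient sequence therefore has at most $2q'$ sign changes. It also has $2q'$ distinct positive roots $x_i$, given by the nodes. By the lemma behind Descartes' rule of signs, multiplying a nonzero real polynomial by $x-x_i$ with $x_i>0$ increases the number of sign changes by at least one. The quotient of $h-h_1$ by $\prod_i(x-x_i)$ therefore has no sign changes. In other words,

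$$(h-h_1)(z)=\pm\,\varpi(z)\int e^{-vz}d\nu(v),\qquad\varpi(z)=\prod_i(e^{-sz}-x_i), \tag{16}$$

where $\nu$ is a nonnegative, finitely supported measure on $[0,L+1]$. The function $\varpi$ does not depend on $f$.

*Step 2: Normalization.* Let

$$m(v)=\max_{z\in Z}|\varpi(z)|e^{-vz}>0,\qquad k_v(z)=\varpi(z)e^{-vz}/m(v),$$

so that $\|k_v\|=1$. For an integer $l\ge0$, let $z_l$ attain $m(l)$. If $l\le v<l+1$, then $m(v)\le m(l)\le e^{\overline z}|\varpi(z_l)|e^{-vz_l}$. Since $\nu\ge0$, (16) gives $\int_{[l,l+1)}m\,d\nu\le e^{\overline z}\|h-h_1\|$. Summing over $l$,

$$h-h_1=\pm\int k_v\,m(v)\,d\nu(v),\qquad\int m\,d\nu\le Cn^3\varepsilon. \tag{17}$$

*Step 3: Approximation of the functions $k_v$.* We use blockwise low-rank expansions of $e^{-vz}$, an idea familiar from fast Laplace transforms (Rokhlin, 1988). Partition $[\underline z,\overline z]\times[0,L+1]$ into $J\times J$ equal cells, each with area

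$$\Delta=(\overline z-\underline z)(L+1)/J^2 .$$

Call a cell active if it contains a point $(z,v)$ with $z\in Z$ and $|k_v(z)|\ge e^{-\Delta/4}$. Any two such points $(z,v)$ and $(z',v')$ satisfy

$$e^{-\Delta/2}\le|k_v(z)k_{v'}(z')|=|k_v(z')k_{v'}(z)|\,e^{-(v-v')(z-z')}\le e^{-(v-v')(z-z')}.$$

Hence $(v-v')(z-z')\le\Delta/2$. For points in cells with indices $(i,j)$ and $(i+l,j+l)$, $l\ge2$, this product is at least $\Delta$. Each of the $2J-1$ diagonals thus contains at most two active cells, and there are at most $4J$ active cells in all.

On an inactive cell, replace $k_v(z)$ by zero. The error is at most $e^{-\Delta/4}$. On an active cell with lower left corner $(z_*,v_*)$, write

$$k_v(z)=\frac{e^{-(v-v_*)z_*}}{m(v)}\,\varpi(z)e^{-v_*z}e^{-y},\qquad y=(v-v_*)(z-z_*)\in[0,\Delta],$$

and replace $e^{-y}$ by its Taylor polynomial of degree $r-1$, where $r=\lceil e^2\Delta\rceil$. Since $|k_v|\le1$, the error is at most $e^\Delta\Delta^r/r!\le e^{\Delta-r}\le e^{-\Delta}$.

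Let $\mathcal U_1$ be spanned, over all active cells, by the functions $\varpi(z)e^{-v_*z}z^l$, $0\le l<r$, multiplied by the indicator of the cell's $z$-interval. We have shown that every $k_v$ is within $e^{-\Delta/4}$ of $\mathcal U_1$. Moreover,

$$\dim\mathcal U_1\le4Jr\le Cn/J+4J,$$

where $C$ does not depend on $J$. Fix $J$ so large that this bound is at most $\delta n$ for large $n$, and let $\mathcal U=\mathcal T+\mathcal U_1$. By (17), the distance from $f-f_*$ to $\mathcal U$ is at most $Cn^3\varepsilon e^{-\Delta/4}+C\varepsilon^2$. Since $\Delta$ is at least a fixed positive multiple of $n$, this is at most $\varepsilon^{1+\eta}$ for some $\eta>0$ and all small $\varepsilon$.

**Proof of Lemma 5.** Two classical results are used.

* *Remez's inequality* (Borwein and Erdélyi, 1995, Theorem 5.1.1). If a polynomial of degree at most $n$ is bounded by one on an interval, except on a fraction at most $s<1$ of it, then it is bounded by $((1+\sqrt s)/(1-\sqrt s))^n$ on the whole interval.
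* *Bernstein's theorem* (Trefethen, 2013, Theorem 8.2). If a function is analytic and bounded by 2 on a fixed strip around $\mathbb R$, then on a fixed compact interval it is within $Ce^{-n/C}$ of a polynomial of degree at most $n$. The constant depends only on the strip and the interval.

For (a), choose $s$ with $(1+\sqrt s)/(1-\sqrt s)\le e^\eta$. The subset of $\Xi$ on which $|P|>R\|P\|_\mu$ has $\mu$-measure at most $R^{-2}$. By Assumption 2(a), Lebesgue measure on $\Xi$ is absolutely continuous with respect to $\mu$. For a large $R$, not depending on $P$, this subset therefore occupies a fraction at most $s$ of each component of $\Xi$. Remez's inequality gives (a).

For (b), $h$ is analytic and bounded by 2 on $|\operatorname{Im}t|<\pi/(2c_1)$, so Bernstein's theorem gives the polynomial approximation, with a constant $C_0$, say. Together with (a), it follows that for each $\eta'>0$ there is a $C$ such that

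$$\|h\|_\Xi\le Ce^{\eta'n}\left(\|h\|_\mu+e^{-n/C_0}\right)\quad\text{for all }n.$$

If $\|h\|_\mu>0$, take $n=\lceil C_0\ln(1/\|h\|_\mu)\rceil$ and $\eta'=\eta/C_0$ to obtain $\|h\|_\Xi\le C\|h\|_\mu^{1-\eta}$. If $\|h\|_\mu=0$, then $h$ vanishes on $\Xi$. Finally, $|h''|\le C$, so Taylor's formula gives $\|h'\|_\Xi\le2\|h\|_\Xi/x+Cx$ for $0<x\le x_0$, where $x_0$ is half the length of the shortest component of $\Xi$. Take $x=x_0\|h\|_\Xi^{1/2}$.

**Proof of Lemma 6.** It suffices to prove (a) along a subsequence of an arbitrary sequence $(\theta_i,G_i)$ whose errors $D_i$ satisfy $\|D_i\|\to0$. By compactness and Helly's theorem, we may assume that $\theta_i\to\theta\in\Theta$ and that $G_i$ converges vaguely to a measure $G$ on $[0,\infty)$ with mass at most one. Then $S_{G_i}\to S_G$ and $S_{G_i}'\to S_G'$ locally uniformly, and $S_G(\theta'W)=S_0(\tau)$ a.s. In particular $S_G$ is not constant, so $S_G'<0$ everywhere. For large $i$, we therefore have $|S_{G_i}'|\ge a>0$ on an interval that contains all values of $\theta_i'W$.

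Let $W$ and $\widetilde W$ be conditionally i.i.d. given $\tau$. By the mean value theorem,

$$a|\theta_i'(W-\widetilde W)|\le|D_i(W)-D_i(\widetilde W)|.$$

Taking second moments gives $a^2\theta_i'\Sigma_0\theta_i\le\|D_i\|^2$. By Assumption 2(b), $|\zeta(\theta_i)|\le C\|D_i\|$. Hence $\theta=c\theta_0$ with $c\le\bar c$, and $S_G(ct)=S_0(t)$ on $\Xi$. Lemma 1(b) gives $c\ge1$. This proves (a).

Next, $|D(w)-h(\theta_0'w)|\le C|\zeta|$, so $\|h\|_\mu\le C\|D\|$. Part (b) now follows from Lemmas 1(a) and 5(b). Finally, $cS_G'(ct)=S_0'(t)+h'(t)$, and Taylor's formula gives

$$D(w)=h(t)+(S_0'(t)+h'(t))\,\zeta'w/c+O(|\zeta|^2).$$

By Lemma 5(b), $|\zeta|\,\|h'\|_\Xi\le\|D\|^{3/2-o(1)}$, which proves (c).

**Proof of Lemma 7.** By Bernstein's theorem, on a fixed compact interval every $S_G$ is within $N^{-3}$ of a polynomial of degree $O(\ln N)$. A ball of radius 2 in a normed space of dimension $O(\ln N)$ has an $N^{-3}$-net with $\exp(O(\ln^2N))$ points, and $\Theta$ has an $N^{-3}$-net with $N^{O(1)}$ points. Hence every subset of $\{D_{\theta,G}:\theta\in\Theta,G\in\mathcal G\}$ contains an $N^{-2}$-net of itself, in the sup norm, with at most $\exp(C\ln^2N)$ points. Replacing $D$ by the nearest net point changes each of $\sum_jAD$, $\sum_j(AD)^2$ and $N\|D\|_*^2$ by $O(1/N)$.

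*Part (a).* The variable $u=AD_{\theta,G}(X,Y)$ lies in $[-1,C]$, so $\ln(1+u)\le u-au^2$ for a fixed $a>0$. Since $E[u]=0$, for a small fixed $\lambda>0$,

$$E\left[e^{\lambda(u-au^2)}\right]\le1-(\lambda a-C\lambda^2)\|D\|_*^2\le e^{-\lambda a\|D\|_*^2/2}.$$

By Markov's inequality, $\sum_j(u_j-au_j^2)$ exceeds $x-aN\|D\|_*^2/2$ with probability at most $e^{-\lambda x}$. Take $x$ to be a large multiple of $\ln^2N$, and apply the union bound over the net.

*Part (b).* On $\mathcal B_N$ we have $\|D\|_\infty\le N^{-2/5}$ for large $N$, by Lemma 6(b). Hence

$$\ell_N=\sum_ju_j-\tfrac12\sum_ju_j^2+O(N^{-1/5}).$$

Hoeffding's inequality and the union bound over a net of $\mathcal B_N$ give, uniformly,

$$\sum_ju_j^2-N\|D\|_*^2=O_p(N^{1/2}N^{-4/5}\ln N)=o_p(1).$$

*Part (c).* We may assume that $\eta<1/2$. Consider a nonrandom collection of $\exp(O(\ln^2N))$ pairs $(D,\widetilde D)$ with $D\in\mathcal B_N$ and $\|D-\widetilde D\|_\infty\le2N^{-1/2-\eta}$. By Hoeffding's inequality and the union bound, uniformly over the collection,

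$$\sum_jA(D-\widetilde D)(X_j,Y_j)=O_p(N^{-\eta}\ln N).$$

Also $N\left|\|D\|_*^2-\|\widetilde D\|_*^2\right|=O(N^{-\eta}\ln^2N)$. For the first assertion, apply this to pairs of points in a net of $\mathcal B_N$. For the second, pair each point in a net of $\mathcal B_N'$ with a fixed approximant in $\mathcal V_N$.

*Part (d).* Let $e_1,\dots,e_{d_N}$ be a basis of $\mathcal V_N$ that is orthonormal for $\|\cdot\|_*$. Let $\psi_j$ be the vector with components $Ae_i(X_j,Y_j)$, and let $\xi=N^{-1/2}\sum_j\psi_j$. For $D=\sum_ia_ie_i$,

$$\Psi_N(D)=\sqrt N\,a'\xi-N|a|^2/2 .$$

The maximum is attained at $a=\xi/\sqrt N$ and equals $|\xi|^2/2=N\|\widehat D\|_*^2/2$. The vectors $\psi_j$ are i.i.d. with mean zero and identity covariance matrix, and the condition on $\mathcal V_N$ gives $|\psi_j|\le N^{o(1)}$. Therefore,

$$E|\xi|^2=d_N,\qquad\mathrm{Var}(|\xi|^2)=\frac{\mathrm{Var}(|\psi_1|^2)}N+2d_N\frac{N-1}N=O(\ln N).$$

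Chebyshev's inequality gives $|\xi|^2=d_N+o_p(\ln N)$. Q.E.D.
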